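# Value-of-Information Macro-Actions in POMDPs with Regret Independent of the Time Step

Claude

*Autonomous unpublished manuscript*

Flaspohler, Roy and Fisher [4] build POMDP macro-actions by discarding an observation whenever its value of information (VoI) is at most $\tau$. For $H$ steps, a belief set of covering radius $\delta$ and total reward at most one, their main theorem gives a regret bound of order at least $H(\tau+\delta)$. This becomes vacuous when the same system is controlled at a higher rate. We show that the errors of their value iteration do not accumulate in this way. For a fixed finite system and sensor, the regret on a regular belief grid is $\tilde O(\sqrt{\tau+\delta+1/H})$, and the exponents of $\tau$ and $\delta$ are optimal. Section A describes the planner. Section B states the bound, compares it with earlier work and proves it. Section C gives the lower bounds. Finally, Section D bounds the number of observations and the cost of planning.

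## A Macro-action Generation

Consider a POMDP with $n$ states, finite action and observation sets $\mathcal A$ and $\mathcal Z$, and discount $\gamma\in(0,1]$. Action $a$ has transition matrix $T_a=I+Q_a$, observation law $O_a(z\mid s')$ and reward vector $r_a$, with $\|r_a\|_\infty\le R$. Beliefs are row vectors, and $e_s$ is the point mass at $s$. Write $V_h^*$ for the optimal $h$-step value, $\mathcal H$ for the Bellman operator, and $H_\gamma=\sum_{t<H}\gamma^t$.

The finite belief set $\mathcal B$ is a *$\delta$-cover* if every belief lies within $\ell_1$ distance $\delta$ of it. The *regular grid* $\mathcal B_K$ of [7] consists of the beliefs whose entries are multiples of $1/K$. For this grid we take $\delta=n/K$.

**Backups.** We use the $\alpha$-vector iteration of [4, Section C], starting from $\Gamma_0=\{0\}$. A *closed-loop candidate* at horizon $h$ is a vector

$$\beta(s)=r_a(s)+\gamma\sum_{s',z}T_a(s,s')\,O_a(z\mid s')\,\alpha_z(s'),\qquad \alpha_z\in\Gamma_{h-1}.$$

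An *open-loop candidate* has all $\alpha_z$ equal, so that $\beta=r_a+\gamma T_a\alpha$. At each $y\in\mathcal B$, let $V_h^{CLP}(y)$ and $V_h^{OLP}(y)$ be the largest values of $y\beta$ over the two types. If they differ by at most $\tau$, a maximizing open-loop candidate is added to $\Gamma_h$. Otherwise a maximizing closed-loop candidate is added. Ties are broken arbitrarily.

For any nonnegative vector $x$, put $\hat V_h(x)=\max_{\alpha\in\Gamma_h}x\alpha$. By construction,

$$\hat V_h(y)\ge y(r_a+\gamma T_a\alpha)\qquad\text{for all }y\in\mathcal B,\ a\in\mathcal A,\ \alpha\in\Gamma_{h-1}.\tag{1}$$

**Execution.** Each retained vector is the value of a plan. Its macro-action is that plan up to and including the first closed-loop step. The agent executes the macro-action of a vector that is maximal at its current belief, updates the belief, and repeats. This rule replaces the nearest-neighbor rule of [4] and is our only change to the method. By induction on $h$, the resulting value satisfies $V_h^{MA}\ge\hat V_h$. Hence

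$$\rho_H:=\|V_H^*-V_H^{MA}\|_\infty\le\max_b\big(V_H^*(b)-\hat V_H(b)\big).\tag{2}$$

## B Analysis

The bound uses three parameters, each defined for every finite POMDP.

- **Speed.** $p=\max_{s,a}(1-T_a(s,s))$ is the largest probability that the state changes in one step.
- **Range.** $L\in(0,RH_\gamma]$ is any number such that, for each $h\le H$, all entries of all vectors in $\Gamma_h$ lie in one interval of length $2L$. The choice $L=RH_\gamma$, which is the Lipschitz bound of [4] for discrete problems, is always valid.
- **Resolution.** Two states are in the same *class* if their observation laws agree under every action. Let $\sigma^2>0$ be the minimum, over $s,s'$ in different classes, of $\max_a\big(1-\sum_z\sqrt{O_a(z\mid s)O_a(z\mid s')}\big)$. If there is one class, set $\sigma=1$.

Classes may be large, so the state need not be identifiable. Define

$$\nu=p+\frac RL,\qquad \eta=\frac\tau L+\delta+\nu,\qquad \ell=|\mathcal A|\Big\lceil\frac{\ln(2+n/\eta)}{\sigma^2}\Big\rceil,\qquad\kappa=\ell\eta .$$

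**Theorem 1** *There is an absolute constant $C$ such that, for every finite POMDP,*

$$\rho_H\le H_\gamma\,\min\big\{\tau+(2L+R)\delta,\ \ C(R+pL)\,\varepsilon\big\},\tag{3}$$

*where $\varepsilon=\sqrt\kappa$ if $\mathcal B$ is a regular grid, and $\varepsilon=\sqrt\kappa+(n\delta)^{2/5}$ if $\mathcal B$ is an arbitrary $\delta$-cover.*

The first bound is routine, and the second is the contribution of this paper. To compare them, divide a task of fixed duration into $H$ steps.

**Corollary 2** *Let $\gamma=1$, $R=1/H$, $p\le\Lambda/H$ and $\theta=\tau+\delta\le1/2$. Up to constants depending only on $\Lambda,n,|\mathcal A|,\sigma$, and for every $H$,*

$$\rho_H\lesssim\sqrt{(\theta+1/H)\ln(1/\theta)}\ \text{ on a regular grid},\qquad \rho_H\lesssim\big(\theta\ln(1/\theta)\big)^{1/3}\ \text{ on any }\delta\text{-cover}.$$

*Proof.* Take $L=1$. The first claim is the second bound in Eq. 3. For the other, use the first bound if $H\theta\le(\theta\ln(1/\theta))^{1/3}$, and the second bound otherwise. □

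**Earlier bounds.** Adding Lemmas 5.3 and 5.5 of [4] gives their regret bound
$$H_\gamma\Big(\tau+\delta\Big(3L+\frac{R}{1-\gamma k}+L\gamma k\Big)\Big),$$
where $k\le1$ is an open-loop contraction coefficient. In the setting of Corollary 2 this exceeds $H\theta$, so it is vacuous for $H\ge2/\theta$. Throughout that range, Theorem 1 gives $\tilde O(\sqrt\theta)$ on the grid.

The analysis of point-based value iteration [8], which is the case $\tau=0$, also adds one error per step. So does the bound of Laouar, Ho and Sunberg [6, Theorem 1] for relative VoI thresholds. Kong and Indelman [5] give computable bounds for adaptive open-loop steps, and Reisinger and Tam [9] study costly observations of the full state.

The closest numerical result is the estimate $O(\Delta t+\Delta x/\Delta t)$ of Akian, Gaubert and Lakhoua [1] for max-plus methods in deterministic control. It gives a square root when the time step is tuned to the grid, but diverges as $\Delta t\to0$. We know of no earlier guarantee for VoI macro-actions or point-based value iteration that is uniform in the time step.

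**Scope.** Unlike [4], we require a finite model and a cover of the whole simplex. The new bound is informative when $p$ is small, and Section C shows that its dependence on $\sigma$ is necessary. We do not claim that the exponents $2/5$ and $1/3$, or the term $\nu$ in $\eta$, are optimal.

### B.1 Value Backup Error

**Lemma 3** *(after Pineau et al. [8]) On all beliefs, $\hat V_h\ge\mathcal H\hat V_{h-1}-\tau-(2L+R)\delta$.*

*Proof.* Let $\beta$ be a best closed-loop candidate at $x$. Take $y\in\mathcal B$ within $\delta$ of $x$, and let $\alpha$ be the vector retained at $y$. Then $y(\beta-\alpha)\le\tau$. The entries of $\beta-\alpha$ lie in an interval of length $4L+2R$ and $x-y$ sums to zero, so $(x-y)(\beta-\alpha)\le(2L+R)\delta$. □

Iterating Lemma 3 and applying Eq. 2 proves the first bound in Eq. 3.

For the second, rescale rewards and $\tau$ so that $L=1$. Since $\rho_H\le2RH_\gamma$, we may assume $\varepsilon\le1/20$. Using $1-\gamma\le1/H_\gamma\le R$, we then have

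$$p,\ R,\ 1-\gamma\le\nu,\qquad \nu H_\gamma\ge1,\qquad \delta,\ \ell\nu\le\kappa\le\varepsilon^2 .$$

In the rest of Section B, the constants in $O(\cdot)$ are absolute.

A *window* is a range of horizons $h,\dots,h+k\le H$ with $k\nu\le1$. Let $\mu$ be the midpoint of the interval containing the entries of $\Gamma_h$. We *center* the window by subtracting $\gamma^j\mu$ from every entry of every vector in $\Gamma_{h+j}$. This commutes with the backups and makes $\|\alpha\|_\infty\le2$ throughout the window. For any vector $\alpha$ with this bound,

$$\|r_a+\gamma T_a\alpha-\alpha\|_\infty\le7\nu.\tag{4}$$

Write $x_E$ for the restriction of $x$ to a set of states $E$. Define $\bar V_h(x)=\sum_c\hat V_h(x_c)$, where $c$ ranges over classes. In a centered window, $\hat V_h$ and $\bar V_h$ are 2-Lipschitz in $\ell_1$ on nonnegative vectors.

**Lemma 4** *For horizons $i\le j$ in a centered window and every belief $x$,*

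$$\hat V_j(x)\ge\hat V_i(x)-O\big((j-i)\nu+\delta\big),\qquad|\bar V_j(x)-\bar V_i(x)|=O\big((j-i)\nu+\delta\big).$$

*Proof.* Eqs. 1 and 4 give $\hat V_j(y)\ge\hat V_i(y)-7(j-i)\nu$ for $y\in\mathcal B$. Passing from a nearest $y$ to $x$ costs $4\delta$, which proves the first claim. Applying it in each class, by homogeneity, gives the lower bound on $\bar V_j$.

For the upper bound, write any candidate as $r_a+\gamma T_af$, where $f(s)=\sum_zO_a(z\mid s)\alpha_z(s)$. On a single class, $f$ is a convex combination of the $\alpha_z$. By Eq. 4, one backup therefore increases $\hat V(x_c)$ by at most $7\nu\|x_c\|_1$. □

**Lemma 5** *For every $h\le H$ and every belief $x$, we have $0\le\bar V_h(x)-\hat V_h(x)=O(\kappa)$.*

*Proof.* The left inequality is subadditivity of $\hat V_h$. If $h<\ell$, all entries have magnitude at most $\ell R\le\kappa$ and we are done. Otherwise, center the window $h-\ell,\dots,h$. By Lemma 3, $\hat V_h\ge\mathcal H^\ell\hat V_{h-\ell}-O(\kappa)$.

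We bound $\mathcal H^\ell\hat V_{h-\ell}(x)$ from below by one plan. Play each action $\ell/|\mathcal A|$ times, find the maximum-likelihood class $\hat c$ as if the state were frozen, and finish with a vector of $\Gamma_{h-\ell}$ that is maximal at $x_{\hat c}$.

For a frozen state, apply Markov's inequality to the square root of each likelihood ratio. This shows that $\hat c$ is wrong with probability at most $n(1-\sigma^2)^{\ell/|\mathcal A|}\le\eta$. The true and frozen processes can be coupled to agree except with probability $\ell p$. Rewards and discounting contribute $O(\ell\nu)$. The plan is therefore worth at least $\bar V_{h-\ell}(x)-O(\kappa)$, and Lemma 4 finishes the proof. □

If $\alpha\in\Gamma_h$ is maximal at a belief $y$, the gaps $\hat V_h(y_c)-y_c\alpha$ are nonnegative and sum to $O(\kappa)$. Thus, for every union of classes $E$,

$$y_E\,\alpha\ge\bar V_h(y_E)-O(\varepsilon^2).\tag{5}$$

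### B.2 Interpolating Along Macro-Actions

We now show that a block of $m=\lfloor\varepsilon/\nu\rfloor$ backups loses only $O(\varepsilon^2)$, however large $m$ is. The proof has two ingredients.

First, we track the point of $\mathcal B$ that maximizes value minus a quadratic penalty. This adapts the doubling of variables of Crandall and Lions [2]. The resulting displacement of a point by a slope is also the geometry behind Dudley's approximation of convex bodies [3].

Second, the probability that leaves a class in one step may be far too small for $\mathcal B$ to resolve. We hold an artificial mass $u$ fixed in the direction of that outflow, and subtract its value at the end of the block. Both devices belong to the analysis only.

Set $u=\varepsilon$ if there are at least two classes, and $u=0$ otherwise. Choose a reference state $s_c$ in each class. For a fixed class $c$, define

$$\lambda_s=\begin{cases}\varepsilon/n,&s\in c\setminus\{s_c\},\\ \varepsilon^2/n,&s\notin c,\end{cases}\qquad\psi(v)=\sum_{s\ne s_c}\frac{v(s)^2}{2\lambda_s},\qquad D(\xi)=\min_{y\in\mathcal B}\psi(y-\xi).$$

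**Lemma 6** *Let $\xi,\xi'$ be beliefs that agree outside $c$ and give mass at least $\varepsilon$ to $s_c$. Then $D(\xi)\le\varepsilon^2$ and $|D(\xi)-D(\xi')|\le\varepsilon\|\xi-\xi'\|_1$.*

*Proof.* On the regular grid, round each coordinate $s\ne s_c$ to the nearest multiple of $1/K$. The remaining coordinate changes by at most $\delta/2\le\varepsilon$, so the result is in $\mathcal B_K$. Hence

$$D(\xi)=\sum_{s\ne s_c}\frac{\operatorname{dist}(\xi(s),K^{-1}\mathbb Z)^2}{2\lambda_s}\le\frac{\delta^2}{8\varepsilon^2}\le\varepsilon^2 .$$

Each term with $s\in c$ has Lipschitz constant $n/(2K\varepsilon)=\delta/(2\varepsilon)\le\varepsilon$.

For an arbitrary cover, $n\delta\le\varepsilon^{5/2}$ and so $D\le n\delta^2/(2\varepsilon^2)\le\varepsilon^2$. Since $\sqrt\psi$ is a seminorm, $|\sqrt{D(\xi)}-\sqrt{D(\xi')}|\le\sqrt{n/(2\varepsilon)}\,\|\xi-\xi'\|_1$. Multiplying by $\sqrt{D(\xi)}+\sqrt{D(\xi')}$ gives the Lipschitz constant $n\delta\varepsilon^{-3/2}\le\varepsilon$. □

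For a vector $\alpha$, put $\alpha^\circ(s)=\alpha(s)-\alpha(s_c)$. For retained vectors, $|\alpha^\circ(s)|\le2$. Define

$$t(\alpha)=\sum_{s\ne s_c}\lambda_s\big(2+\alpha^\circ(s)\big)(e_s-e_{s_c}),\qquad g(\alpha)=\sum_{s\ne s_c}\lambda_s\Big(2\alpha^\circ(s)+\tfrac12\alpha^\circ(s)^2\Big).$$

Completing the square shows that, for all beliefs $y$ and $z$,

$$y\alpha-\psi\big(y-z-t(0)\big)=z\alpha+g(\alpha)-\psi\big(y-z-t(\alpha)\big).\tag{6}$$

Let $g_c$ be the part of the sum $g$ with $s\in c$. On retained vectors, $g_c=O(\varepsilon)$ and $g-g_c=O(\varepsilon^2)$. Making this construction for each class, set

$$\tilde\alpha(s)=\frac{(1-5\varepsilon-u)\alpha(s)+5\varepsilon\alpha(s_c)+g_c(\alpha)}{1-u}\quad(s\in c),\qquad U_h(x)=\sum_c\max_{\alpha\in\Gamma_h}x_c\tilde\alpha .$$

Adding a constant to $\alpha$ adds the same constant to $\tilde\alpha$. Moreover $\|\tilde\alpha-\alpha\|_\infty=O(\varepsilon)$, so

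$$|U_h(x)-\bar V_h(x)|=O(\varepsilon)\|x\|_1.\tag{7}$$

Now take a belief $x$ supported on $c$ and an action $a$. Let $E$ be the complement of $c$, and write $(xQ_a)_E=qd$ with $0\le q\le p$ and $d$ a belief on $E$. If $E$ is empty, take $q=0$ and $d=0$. With $w=(xQ_a)_c+qx$, we have

$$xQ_a=w+q(d-x).\tag{8}$$

The vector $w$ is supported on $c$, sums to zero, and satisfies $\|w\|_1\le3p$ and $w\ge-px$. So $x+jw$ is a belief on $c$ for $0\le j\le m$.

**Lemma 7** *In the centered window $h,\dots,h+m$, put $G(x,a)=xr_a+q\bar V_h(d)-(q+1-\gamma)\hat V_h(x)$. Then*

$$U_{h+m}(x)\ge U_h(x+mw)+mG(x,a)-O(\varepsilon^2).$$

*Proof.* For $0\le j\le m$, let $x_j=x+(m-j)w$ and $z_j=(1-5\varepsilon-u)x_j+5\varepsilon e_{s_c}+ud$. Define

$$W_j=\max_{y\in\mathcal B}\Big[\hat V_{h+j}(y)-\psi\big(y-z_j-t(0)\big)\Big]=\max_{\alpha\in\Gamma_{h+j}}\Big[z_j\alpha+g(\alpha)-D\big(z_j+t(\alpha)\big)\Big],\tag{9}$$

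where the equality follows from Eq. 6. For a retained $\alpha$, the vector $t(\alpha)$ is nonnegative away from $s_c$ and at least $-4\varepsilon$ at $s_c$. Hence Lemma 6 applies to the beliefs $z_j+t(\alpha)$.

*One backup.* Fix $j<m$ and let $\alpha$ attain the second maximum in Eq. 9. Let $y$ and $y'$ attain $D(z_j+t(\alpha))$ and $D(z_{j+1}+t(\alpha))$. The pair $(y,\alpha)$ is a joint maximizer, so $\alpha$ is maximal at $y$. Since $D\le\varepsilon^2$, $\sum_s\lambda_s\le\varepsilon$ and $\sum_{s\in E}\lambda_s\le\varepsilon^2$, the Cauchy–Schwarz inequality gives

$$\|y'-x\|_1=O(\varepsilon),\qquad\|y_E-ud\|_1=O(\varepsilon^2).$$

If $E$ is nonempty, substitute the second estimate into Eq. 5 and divide by $u=\varepsilon$. Together with Lemma 4, this gives the first of the inequalities

$$d\alpha\ge\bar V_h(d)-O(\varepsilon),\qquad x\alpha\le\hat V_h(x)+O(\varepsilon).\tag{10}$$

The first is trivial if $E$ is empty. The second follows from Lemma 4 because $x$ is supported on one class.

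Let $\beta=r_a+\gamma T_a\alpha$. Then

$$\begin{aligned}
W_{j+1}&\ge y'\beta-\psi\big(y'-z_{j+1}-t(0)\big)&&\text{by Eq. 1}\\
&=y'(\beta-\alpha)+z_{j+1}\alpha+g(\alpha)-D\big(z_{j+1}+t(\alpha)\big)&&\text{by Eq. 6}\\
&\ge W_j+y'(\beta-\alpha)-(1-5\varepsilon-u)\,w\alpha-\varepsilon\|w\|_1&&\text{by Lemma 6}\\
&\ge W_j+x(\beta-\alpha)-w\alpha-O(\varepsilon\nu)&&\text{by Eq. 4}\\
&\ge W_j+xr_a+q\,d\alpha-(q+1-\gamma)\,x\alpha-O(\varepsilon\nu)&&\text{by Eq. 8}\\
&\ge W_j+G(x,a)-O(\varepsilon\nu)&&\text{by Eq. 10.}
\end{aligned}$$

Summing over the block gives

$$W_m\ge W_0+mG(x,a)-O(\varepsilon^2).\tag{11}$$

*The ends of the block.* For every retained $\alpha$, the second bracket in Eq. 9 equals

$$(1-u)\,x_j\tilde\alpha+u\,d\alpha+O(\varepsilon^2).\tag{12}$$

For $\alpha\in\Gamma_{h+m}$, Lemma 4 gives $d\alpha\le\bar V_h(d)+O(\varepsilon)$. Therefore

$$W_m\le(1-u)U_{h+m}(x)+u\bar V_h(d)+O(\varepsilon^2).\tag{13}$$

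At the other end, let $\alpha^*\in\Gamma_h$ attain $U_h(x_0)$. The function $f(\alpha)=(1-u)x_0\tilde\alpha$ is convex, and its gradient at $\alpha^*$ is

$$v=(1-5\varepsilon-u)x_0+5\varepsilon e_{s_c}+\sum_{s\in c\setminus\{s_c\}}\lambda_s\big(2+\alpha^*(s)-\alpha^*(s_c)\big)(e_s-e_{s_c}).$$

This is a nonnegative vector on $c$ of mass $1-u$. Let $\alpha\in\Gamma_h$ be maximal at the belief $v+ud$. Lemma 5 gives
$$v\alpha+u\,d\alpha\ge v\alpha^*+u\bar V_h(d)-O(\varepsilon^2),$$
and convexity gives $f(\alpha)\ge f(\alpha^*)+v(\alpha-\alpha^*)$. Using this $\alpha$ in Eq. 12 yields

$$W_0\ge(1-u)U_h(x_0)+u\bar V_h(d)-O(\varepsilon^2).\tag{14}$$

Combine Eqs. 11, 13 and 14. The terms $u\bar V_h(d)$ cancel. Since $mG(x,a)=O(\varepsilon)$, dividing by $1-u$ costs a further $O(\varepsilon^2)$. □

### B.3 Comparison with the Optimal Policy

Consider an agent that is told the class of the current state at every step, in place of its observations. Its beliefs are supported on single classes. Let $\mathcal C$ be its Bellman operator and $V_h^+=\mathcal C^h0$ its value, extended homogeneously. This agent can simulate the real observations, so

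$$V_H^*(b)\le\sum_cV_H^+(b_c).\tag{15}$$

**Lemma 8** *If $h+m\le H$, then $\mathcal C^mU_h(x)\le U_{h+m}(x)+O(\varepsilon^2)$ for every belief $x$ supported on one class.*

*Proof.* Centering shifts both sides equally, so center the window. Let $c$ be the class of $x$, and take a deterministic policy attaining $\mathcal C^mU_h(x)$. Its terminal payoff is the expectation of $\tilde\alpha$ at the final state, for a vector $\alpha\in\Gamma_h$ chosen from the history of classes. Let $a_1,\dots,a_m$ be its actions while the class remains $c$, and define $q_j,d_j,w_j$ from $(x,a_j)$ as in Eq. 8.

The state moves during the block with probability at most $mp\le\varepsilon$. Also $mR\le\varepsilon$ and $\gamma^m=1-m(1-\gamma)+O(\varepsilon^2)$. The expected discounted running reward is therefore $\sum_jxr_{a_j}+O(\varepsilon^2)$.

Let $x^{(j)}$ be the unnormalized law of the state after $j$ steps, on the event that the class has remained $c$. Then $x^{(j)}=(x^{(j-1)}T_{a_j})_c$ and $\|x^{(j)}-x\|_1\le2\varepsilon$. With errors measured in $\ell_1$, it follows that

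$$x^{(m)}=x+\sum_j(w_j-q_jx)+O(\varepsilon^2).$$

Let $\alpha$ attain $U_h(x^{(m)})$. By Eq. 7, $x\tilde\alpha=\hat V_h(x)+O(\varepsilon)$.

On the event that the class first changes at step $j$, the new state has unnormalized law $q_jd_j+O(\varepsilon\nu)$. It moves again with conditional probability at most $\varepsilon$. If it does not, the terminal vector is determined by $j$ and the new class. By Eq. 7, this event contributes at most $q_j\bar V_h(d_j)+O(\varepsilon\nu)$ to the terminal payoff.

Adding these contributions and discounting the terminal payoff,

$$\mathcal C^mU_h(x)\le\frac1m\sum_{j=1}^m\Big[(x+mw_j)\tilde\alpha+mG(x,a_j)\Big]+O(\varepsilon^2).$$

By Lemma 7, each bracket is at most $U_{h+m}(x)+O(\varepsilon^2)$. □

*Proof of Theorem 1.* Let $\epsilon_h$ be the maximum of $V_h^+-U_h$ over beliefs supported on one class. For $h<m$, we have $hR\le\varepsilon$, so Eq. 7 gives $\epsilon_h=O(\varepsilon)$. Lemma 8 gives the recursion $\epsilon_{h+m}\le\gamma^m\epsilon_h+O(\varepsilon^2)$. Furthermore,

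$$\sum_{k<\lfloor H/m\rfloor}\gamma^{km}\le\frac{H_\gamma}{\sum_{t<m}\gamma^t}\le\frac{2H_\gamma}m\le\frac{4\nu H_\gamma}\varepsilon .$$

Expanding the recursion and using $\nu H_\gamma\ge1$ gives $\epsilon_H\le O(\varepsilon\nu H_\gamma)$. Eq. 15, Eq. 7 and Lemma 5 now imply $V_H^*-\hat V_H=O(\varepsilon\nu H_\gamma)$. Restoring the scale multiplies this by $L$, and $L\nu=R+pL$. The result follows from Eq. 2. □

## C Lower Bounds in Discrete Problems

In this section $\gamma=1$, $R=1$, $p=1/H$ and $L=H$. For bounded $n$ and $|\mathcal A|$, Theorem 1 gives $\rho_H=\tilde O\big(H\sigma^{-1}\sqrt{\tau/H+\delta+1/H}\big)$ on the regular grid. Two examples show that the powers of $\tau$, $\sigma$ and $\delta$ cannot be improved.

**Theorem 9**

*(i) Fix $\sigma\in(0,1]$ and $\tau_0>0$. For all large $H$, there is a two-state, two-action POMDP of resolution $\sigma$ such that, with $\tau=\tau_0H$ and any belief set, $\rho_H\ge H\min\{1,\sqrt{\tau_0}/\sigma\}/128$.*

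*(ii) Fix $K\ge5$. For all large $H$, there is a three-state, five-action POMDP with $\sigma=1$ such that, with $\tau=1$ and $\mathcal B=\mathcal B_K$, $\rho_H\ge H\sqrt\delta/128$.*

Both proofs use $P(i)=1-(1-p)^i$, which lies in $[pi/2,\,pi]$ for $i\le H$. In particular, $\sum_{i<H}P(i)\ge(H-1)/4$.

### C.1 The VoI Threshold

*Proof of (i).* Let $\omega=\min\{1,\sqrt{\tau_0}/\sigma\}/8$. The states are $0$ and $1$. The action *wait* has rewards $(0,\omega)$ and leaves the state fixed. The action *go* has rewards $(0,\omega-1)$ and moves $0$ to the absorbing state $1$ with probability $p$. The sensor reports the state with probability $\sigma^2$ and is otherwise blank.

Consider an open-loop sequence of length $h\le H$ that contains *go* $k$ times. From state $1$ it earns at most $\omega h$. From state $0$ it earns at most

$$\omega HP(k)-\sum_{i<k}P(i)\le\omega k-\frac{k(k-1)}{4H}\le\omega+\omega^2H.$$

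Suppose inductively that every plan in $\Gamma_{h-1}$ is entirely open-loop. Repeated use of Eq. 1 with *wait* gives $V_h^{OLP}(y)\ge y(1)\omega h$ on $\mathcal B$. Every closed-loop candidate has the form $(1-\sigma^2)\beta+\sigma^2\beta'$, where $\beta$ is an open-loop candidate, $\beta'(1)\le\omega h$ and $\beta'(0)\le2\omega+\omega^2H$. The VoI is thus at most $\sigma^2(2\omega+\omega^2H)$, which is at most $\tau$ once $H\ge2/\omega$. This completes the induction.

The planner therefore never observes, and earns at most $\omega+\omega H/8$ from state $0$. Playing *go* until state $1$ is reported, and then *wait*, earns at least $\omega(H-1)/4-\sigma^{-2}$. The difference is at least $\omega H/16$ for large $H$. □

### C.2 The Belief Grid

*Proof of (ii).* Let $\omega=(20K)^{-1/2}\le1/10$. The states are $0,1,2$, and the sensor reports exactly whether the state is $0$. Put $d=(0,2\omega,1-2\omega)$ and $\phi=(0,1-2\omega,-2\omega)^\top$, so that $d\phi=0$. The only transition is under *go*, which with probability $p$ replaces state $0$ by a draw from $d$. The rewards are:

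| Action | State $0$ | State $s\in\{1,2\}$ |
|---|---|---|
| *wait* | $0$ | $-1$ |
| *go* | $-\omega/8$ | $-1$ |
| *safe* | $-2\omega$ | $\omega$ |
| *bet*$_\pm$ | $-2\omega$ | $\pm\phi(s)$ |

We prove by induction on $h$ that no retained plan contains *go*, and that every retained vector satisfies

$$\alpha(0)\le-2\omega\quad\text{or}\quad d\alpha\le0.\tag{16}$$

Assume this at horizon $h-1$. Then every $\alpha\in\Gamma_{h-1}$ has $-2\omega H\le\alpha(0)\le0$ and $d\alpha\le\omega H$. A plan executes the same action sequence in states $1$ and $2$. Repeated use of Eq. 1 at the three vertices shows that $\hat V_{h-1}(e_0)=0$, and that for each sign some retained plan always makes that bet in states $1$ and $2$.

A candidate beginning with *safe*, a bet, or an open-loop *wait* satisfies Eq. 16. It remains to treat *go* and closed-loop *wait*. Denote a candidate's continuation by $\alpha'$ after observing state $0$ and by $\alpha$ otherwise, with $\alpha=\alpha'$ in open loop. At $y\in\mathcal B$, the transition under *go* adds $y(0)M$ to the value, where $M=p(d\alpha-\alpha'(0))\le3\omega$. Let $E=\{1,2\}$ and $v=y(1)+y(2)$.

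*Case $v>5\omega$.* The better bet has immediate reward at least $-2\omega$, while *go* and *wait* have at most $-v$. With the same continuations, that bet is strictly better than both.

*Case $v=0$.* Here $V_h^{OLP}(y)\ge0$ and $V_h^{CLP}(y)\le\omega\le\tau$, so an open-loop candidate is retained. By Eq. 16, an open-loop *go* has value $-\omega/8+(1-p)\alpha(0)+p\,d\alpha<0$, so it is not retained.

*Case $0<v\le5\omega$.* On the grid, $y(1)/v$ is either $0$ or at least $1/(5\omega K)=4\omega$. Hence $|y\phi|=|y(1)-2\omega v|\ge2\omega v$. On $y_E$, the better bet earns $|y\phi|$ per step and every other action earns at least $\omega v$ less.

The best closed-loop *wait* therefore has value $V=-v+(h-1)|y\phi|$. Its continuation always bets in states $1$ and $2$, so it satisfies Eq. 16.

Suppose that the retained candidate begins with *go*. Let $j$ count the steps at which $\alpha$ deviates from the better bet in states $1$ and $2$, so that $d\alpha\le j\omega$. The candidate's value is at least $V-\tau=V-1$, and at most

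$$V+(1-p)\,y(0)\,\alpha'(0)-j\omega(v-p).$$

For large $H$ we have $v-p\ge1/(2K)$ and $(1-p)y(0)\ge1/4$. Thus $j\omega\le2K$ and $\alpha'(0)\ge-4$, which gives $M\le(2K+4)/H<\omega/8$. Replacing *go* by *wait* then strictly improves the candidate, a contradiction. This completes the induction.

Starting from state $0$, the planner never leaves it and earns at most zero. Playing *go* until the state changes, and then *safe*, earns at least $\omega(H-1)/4-\omega H/8\ge\omega H/16$. Since $\delta=3/K$, this is at least $H\sqrt\delta/128$. □

## D A Note on Algorithmic Complexity

The guarantee of [4] does not limit the number of closed-loop steps. Our proof allows such a limit with the same order of regret.

**Corollary 10** *Let $J=\lceil\kappa/\nu\rceil$. Apply the VoI test only at the first $\ell$ of every $J$ horizons, and use open-loop backups at all others. With $L$ valid for this run, the second bound in Eq. 3 still holds, and every execution uses at most $\ell+\nu H/\eta$ observations.*

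*Proof.* The number of closed-loop steps is at most $\ell\lceil H/J\rceil\le\ell+\nu H/\eta$. The second bound used Lemma 3 only through Lemma 5, whose proof still applies for $h<\ell$ and for $h=\ell+kJ$. Since $J\nu\le2\kappa$, Lemma 4 extends its conclusion to the horizons in between. □

In the setting of Corollary 2, certifying a small regret $\zeta$ with the bound of [4] requires $\tau,\delta=O(\zeta/H)$. A cover of the simplex then has $\Omega((H/\zeta)^{n-1})$ points.

By Theorem 1, it suffices to take $\tau$ and $\delta$ of order $\zeta^2/\ln(1/\zeta)$, for every $H\gtrsim\zeta^{-2}\ln(1/\zeta)$. The grid then has $\tilde O(\zeta^{-2(n-1)})$ points, and the policy of Corollary 10 uses $\tilde O(\zeta^{-2})$ observations. Neither number depends on $H$, and the planning time is linear in $H$.
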